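# How many clusters can Mean Shift return? Sharp bandwidth thresholds for radially symmetric, positive definite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal's large-bandwidth convergence theorem for mean shift (MS) with a completely monotone profile $k$ is governed by the equation $\psi(q)=1$, where $\psi(q)=-2qk''(q)/k'(q)$. We show that every integer value of $\psi$ is a sharp threshold for clustering. Suppose that $k$ is analytic at the origin and $\psi$ is concave, as for the Gaussian, Cauchy and Student kernels. Let the data lie in a ball of radius $R$, let $h$ be the bandwidth, and put $m=\lceil\psi(R^2/h^2)\rceil$. If $m=1$, there is one cluster. If $m\ge2$, the largest possible number of $\varepsilon$-separated cluster centres, over all sample sizes and all dimensions, has order exactly $\varepsilon^{-(m-2)}$. In particular, for $h\ge R/\sqrt2$ the number of clusters of Gaussian MS is bounded by an absolute constant, while for every smaller $h$ it can equal the sample size.

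## 1. Introduction

The mean shift (MS) algorithm [FH, CM] moves each data point uphill on a kernel density estimate (KDE). Points that reach the same limit form a cluster. The user chooses a kernel profile $k$ and a bandwidth $h$, and the number of clusters is an output.

Pal [P], following Ghassabeh [Gh], studies MS for completely monotone profiles when $h$ is large compared with the radius $R$ of the data. His convergence threshold $h_0$ is defined by $\psi(4R^2/h_0^2)=1$, where
$$\psi(q):=-2q\,\frac{k''(q)}{k'(q)}.$$
He then examines whether clusters survive at large bandwidths. This suggests a question: *what do the other values of $\psi$ mean, and do they determine how many clusters MS can return?*

### 1.1. Relevance of the function $\psi$

Spread data uniformly on the sphere of radius $R$ in $\mathbb R^l$. The centre changes from a local maximum of the KDE to a local minimum when $\psi(R^2/h^2)$ passes $l$, and there is then a whole sphere of modes. Our result says that no distribution, in any dimension, produces that many modes earlier.

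### 1.2. Summary of the main result

Theorem 1 gives the worst-case number of $\varepsilon$-separated cluster centres, modes and stationary points, up to constant factors, at every bandwidth. For the Gaussian profile $e^{-q/2}$ it reads as follows.

| Bandwidth | Worst case over all sample sizes and dimensions |
|---|---|
| $h\ge R$ | $1$ |
| $R/\sqrt2\le h<R$ | between $2$ and an absolute constant |
| $R/\sqrt m\le h<R/\sqrt{m-1}$, $m\geq 3$ | of order $(R/\varepsilon)^{m-2}$ |

### 1.3. Comparison with recent work: scope and limitations

Convergence of MS for analytic kernels is known at every bandwidth [YT1, YT2], but those results do not count the limits.

Known counts concern mainly the Gaussian kernel. Finite Gaussian mixtures have finitely many critical points, by a recent argument of Wang and its extension by Okuno [O]; see also [AR]. The available upper bounds, such as [N], grow with the number of components. Bounds in terms of the radius alone are known in two situations:

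- On the line, the maximal number of modes has order $R^2/h^2$ [DYPS, KK]. In higher dimensions [KK] proves only a lower bound.
- In any dimension there is one mode once $h$ exceeds half the diameter of the data [B, Proposition 4.5]. So the first row of the table is essentially known.

It is also well known that rotationally symmetric distributions can have non-isolated modes. Our main contribution is the matching upper bound for every $m\ge2$, uniformly in the sample size and the dimension. To our knowledge it is new even for the Gaussian kernel in the plane.

The upper constants come from a compactness argument and are not explicit. We make two assumptions on $k$, and Section 7 shows that neither can simply be omitted.

### 1.4. Kernels with a singularity at the origin

For the Cauchy-type kernels in the experiments of [P], the equation $\psi=1$ has no solution. The equation $\psi=2$ does. In Section 7 we use it to prove that these kernels have finitely many stationary points whenever $h>R$.

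### 1.5. How the paper is organized

Section 2 describes the algorithm, and Section 3 compares the strategy of [P] with ours. Section 4 states the main theorem. Section 5 collects facts on profiles and analytic sets, Section 6 contains the proof, and Section 7 treats examples.

## 2. Mathematical description of the MS algorithm

Throughout, $k$ is non-constant and completely monotone on $[0,\infty)$. That is, $k(q)=\int e^{-qt}\,d\mu(t)$ for a finite positive measure $\mu$ on $[0,\infty)$ that is not concentrated at $0$. Thus $k$ is analytic on $(0,\infty)$, and $(-1)^ik^{(i)}>0$ there for all $i$. Put $g=-k'$. Subtracting a constant, we assume $k(\infty)=0$.

Write $B_R$ for the closed real ball of radius $R$ about the origin. For a probability measure $\nu$ on $B_R\subset\mathbb R^d$, the unnormalized KDE and the MS map are
$$f(x)=\int k\Big(\frac{|x-y|^2}{h^2}\Big)d\nu(y),\qquad M(x)=\frac{\int y\,g(|x-y|^2/h^2)\,d\nu(y)}{\int g(|x-y|^2/h^2)\,d\nu(y)}.$$
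The stationary points of $f$ are the fixed points of $M$, so they lie in $B_R$. A *mode* is a local maximum of $f$.

For a data set $x_1,\dots,x_n$, we take $\nu$ to be the empirical measure, and MS iterates $M$ from each $x_i$. For an analytic kernel with a convex, strictly decreasing profile, each of these sequences converges to a stationary point [YT1, YT2]. We call the limits *cluster centres*.

Eigenvalues of symmetric matrices are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A set is *$\varepsilon$-separated* if its points have mutual distances at least $\varepsilon$.

## 3. Main steps in the theorem of [P] and in our proof

The strategy of [Gh, P] is to make the Hessian negative definite at every stationary point. The stationary points are then isolated, and convergence follows. This leaves no room for saddle points, and hence for a second cluster. At smaller bandwidths, degenerate stationary points must be allowed. We proceed as follows when $\psi(R^2/h^2)\le m$.

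**Step 1.** A trace inequality shows that the Hessian has at most $m-1$ nonnegative eigenvalues at every stationary point except possibly the origin. So the stationary set has dimension at most $m-1$.

**Step 2.** A stationary set of dimension $m-1$ would surround a hole in a superlevel set of $f$, which Morse theory excludes. This lowers the dimension to $m-2$. The idea is related to higher-dimensional Bendixson criteria [LM] and to the topology of $p$-convex domains [HL].

**Step 3.** All but boundedly many variables can be eliminated. This places the KDEs of all dimensions in one normal family.

**Step 4.** The dimension of a real zero set does not control the zeros of nearby functions, but the dimension of the complex zero set does. We bound the latter for every limit function. There is one exception, at the thresholds themselves, which we resolve by rescaling.

## 4. Statement of the main theorem

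**Definition (Admissible profiles).** The profile $k$ is *admissible* if

- **(K1)** $k$ extends analytically to a neighbourhood of $0$;
- **(K2)** $\psi$ is concave on $(0,\infty)$.

**Definition (Cluster count).** Let $N(R,h,\varepsilon)$ be the supremum of the size of an $\varepsilon$-separated set of cluster centres, over all $n$, all $d$ and all data $x_1,\dots,x_n\in B_R\subset\mathbb R^d$.

Here $\varepsilon$ plays the role of the tolerance with which end points are merged in practice.

**Theorem 1.** *Let $k$ be admissible, let $R,h>0$, and put $m=\lceil\psi(R^2/h^2)\rceil$.*

1. *If $m=1$, then $f$ has exactly one stationary point for every probability measure on $B_R$.*
2. *If $m\ge2$, there are $c,C>0$, depending only on $k$ and $R/h$, such that*
$$c\,(R/\varepsilon)^{m-2}\le N(R,h,\varepsilon)\le C\,(R/\varepsilon)^{m-2}\qquad(0<\varepsilon\le R).$$
*The same holds with modes, or with stationary points, in place of cluster centres. The upper bound for stationary points holds for all probability measures on $B_R$.*

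By Proposition 1 below, there are unique bandwidths $h_1>h_2$ with $\psi(R^2/h_i^2)=i$.

**Corollary 1.** *Let $k$ be admissible, and consider data in $B_R$.*

1. *If $h\ge h_1$, MS returns one cluster.*
2. *If $h_2\le h<h_1$, some data sets give more than one cluster, but the number of stationary points is bounded by a constant depending only on $k$.*
3. *If $h<h_2$, then for every $n$ there are $n$ points in the plane on which MS returns $n$ clusters.*

The threshold of [P] is $h_0=2h_1$. For admissible kernels, that theorem therefore lies entirely within case 1.

Dividing the data by $h$, we assume $h=1$ from here to the end of Section 6. Part 2 of Theorem 1 follows from the next two lemmas.

**Lemma 1 (Upper bound).** *Let $k$ be admissible, $m\ge2$ an integer and $\psi(R^2)\le m$. There is $C=C(k,R,m)$ with the following property. For every $d$, every probability measure on $B_R\subset\mathbb R^d$ and every $\varepsilon\in(0,1]$, an $\varepsilon$-separated set of stationary points of $f$ has at most $C\varepsilon^{2-m}$ elements.*

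**Lemma 2 (Lower bound).** *Assume (K1), and let $\psi(R^2)>l$ for an integer $l\ge2$. There is $c>0$ such that, for all small $\varepsilon$, some data set in $B_R\subset\mathbb R^l$ has an $\varepsilon$-separated set of at least $c\varepsilon^{1-l}$ cluster centres, and likewise of modes.*

Lemma 2 is used with $l=m-1$. For $m=2$ the lower bound is trivial.

## 5. Completely monotone profiles and analytic sets

**Proposition 1.** *Under (K2), $\psi'>0$, the ratio $\psi(q)/q$ is nonincreasing, and $\psi=2$ has exactly one solution. If (K1) also holds, then $\psi(0)=0$.*

*Proof.* A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to $q$ is nonincreasing. If $\psi'$ vanished somewhere, $\psi$ would be eventually constant, and so constant by analyticity. Since $\psi=-2qg'/g$, the function $g$ would be a multiple of a power of $q$. This contradicts $\int_0^\infty g=k(0)<\infty$.

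Next, $(qg)'=g(1-\psi/2)$. If $\psi-2$ had constant sign, then $g\ge c/q$ near $0$ or near $\infty$, which again contradicts integrability. The last claim is clear. ∎

We use the following classical results.

**Proposition 2 (Łojasiewicz [L], Borel–Haefliger [BH]).** *A compact real-analytic set of dimension $l$ can be triangulated, and the sum of its $l$-simplices is a cycle modulo $2$.*

**Proposition 3 (see [C] and [D, Chapter III]).** *Let $Z$ be a complex analytic set of pure dimension $l\ge1$ in a ball $U\subset\mathbb C^D$, and let $\operatorname{vol}$ denote $2l$-dimensional volume.*

1. *(Wirtinger) $\operatorname{vol}Z$ is the sum of the volumes of the projections of $Z$ to the coordinate $l$-planes, counted with multiplicity.*
2. *(Lelong) If $z\in Z$ and $B(z,r)\subset U$, then $\operatorname{vol}(Z\cap B(z,r))\ge\pi^lr^{2l}/l!$.*
3. *(Chern–Levine–Nirenberg) If $K\subset U$ is compact and $v$ is smooth and plurisubharmonic on $U$, then $\int_{Z\cap K}(dd^cv)^l\le C_{K,U}\,(\sup_U|v|)^l\operatorname{vol}Z$.*

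They give the following counting lemma. Estimates of this kind for the real points of complex varieties are not new; compare [Be].

**Lemma 3.** *Let holomorphic functions $F_j$ converge uniformly to $F$ on a complex neighbourhood of $a\in\mathbb R^D$. Suppose that the complex critical set of $F$ has dimension at most $l$ at $a$, where $0\le l<D$. Then there are a neighbourhood $V$ of $a$ and a constant $C$ such that, for all large $j$ and all $\varepsilon\in(0,1]$, every $\varepsilon$-separated set of real critical points of $F_j$ in $V$ has at most $C\varepsilon^{-l}$ elements.*

*Proof.* We may assume that $a$ is critical for $F$. Choose $D-l$ generic linear combinations of the partial derivatives of $F$. Their common zero set $Z$ has dimension $l$ at $a$. Let $Z_j$ be defined by the same combinations for $F_j$. It contains the critical set of $F_j$.

In generic linear coordinates centred at $a$, the point $a$ is isolated in the intersection of $Z$ with each coordinate $(D-l)$-plane. By Rouché's theorem in several variables, there is a ball $U$ about $a$ such that, for large $j$, every translate of these planes meets $Z_j\cap U$ in a bounded number of points. This settles the case $l=0$.

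For $l\ge1$, the set $Z_j\cap U$ is then empty or of pure dimension $l$, and its volume is bounded by Proposition 3(1). Return to the original coordinates and put
$$v(z)=(\varepsilon^2+|\operatorname{Im}z|^2)^{1/2}.$$
This function is convex, and bounded on $U$ uniformly in $\varepsilon$. Its complex Hessian is at least $(c/\varepsilon)I$ where $|\operatorname{Im}z|\le\varepsilon$.

Let $V$ be the ball concentric with $U$ of half the radius. It suffices to treat small $\varepsilon$. Given $N$ real, $\varepsilon$-separated points of $Z_j\cap V$, the complex open balls of radius $\varepsilon/2$ about them are disjoint and lie in a fixed compact set $K\subset U$. Parts 2 and 3 of Proposition 3 give
$$c'N\varepsilon^{2l}\varepsilon^{-l}\le\int_{Z_j\cap K}(dd^cv)^l\le C.\qquad∎$$

**Local reduction.** We also use the standard Lyapunov–Schmidt reduction. Let $a$ be a critical point of a real-analytic function $F$. Suppose that $\mathbb R^D=E\oplus E'$ is an orthogonal splitting with $\nabla^2F(a)$ negative definite on $E'$. Near $a$, the equation $\nabla_{E'}F=0$ defines an analytic graph $\{a+s+w(s):s\in E\}$. The critical points of $F$ near $a$, real or complex, are the points of this graph above the critical points of the *reduced function*
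$$\phi(s)=F(a+s+w(s)).$$
If $F_j\to F$ on a complex neighbourhood of $a$, the same holds for $F_j$ on a fixed neighbourhood, with $w_j\to w$. If $\lambda_m(\nabla^2F(a))<0$, we can take $\dim E=m-1$.

## 6. Details of the proofs of Lemmas 1 and 2, and hence of Theorem 1

### 6.1. The trace inequality

Put $G(x)=\int g(|x-y|^2)\,d\nu(y)$. Let $E_x$ denote expectation under the probability measure $g(|x-y|^2)\,d\nu(y)/G(x)$, so that $M(x)=E_x\,y$. With $u=y-x$, differentiation gives
$$\nabla f=2G\,(M-x),\qquad \nabla^2f=2G\,(J-I),\qquad J(x):=E_x\Big[\frac{\psi(|u|^2)}{|u|^2}\,uu^T\Big]\succeq0.\tag{1}$$
By (K2) and Jensen's inequality,
$$\operatorname{tr}J(x)=E_x\psi(|u|^2)\le\psi\big(E_x|y|^2-|M(x)|^2+|M(x)-x|^2\big).\tag{2}$$
In particular, $\operatorname{tr}J(x)\le\psi(R^2-|x|^2)$ at a stationary point. Note also that $\operatorname{tr}J<m$ implies $\lambda_m(\nabla^2f)<0$.

### 6.2. Superlevel sets and the dimension of the stationary set

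Homology is reduced and has coefficients modulo $2$. Call a continuous function $F$ on a Euclidean space *$m$-filled over* an open set $W$ if, for every $t$, each $(m-1)$-cycle in $W\cap\{F>t\}$ bounds in $\{F>t\}$.

This property passes to uniform limits. Indeed, such a cycle lies in $\{F>t+2\delta\}$ for some $\delta>0$, and if $|F_j-F|<\delta$ then
$$\{F>t+2\delta\}\subset\{F_j>t+\delta\}\subset\{F>t\}.$$

**Lemma 4.** *Assume (K2), and let $\psi(R^2)\le m$ for an integer $m\geq1$. Then $f$ is $m$-filled over $\mathbb R^d$.*

*Proof.* As $\sigma\downarrow0$, the smooth functions
$$f_\sigma(x)=\int k\big(\sigma+|x-(1-\sigma)y|^2\big)\,d\nu(y)$$
converge uniformly to $f$. For the profile $k(\sigma+\cdot)$, the function $\psi$ is replaced by $q\psi(q+\sigma)/(q+\sigma)$, which is at most $\psi(q)$ by Proposition 1. The argument for (2) therefore gives $\operatorname{tr}J\le\psi((1-\sigma)^2R^2)<m$ at every stationary point of $f_\sigma$. So the Hessian there has at most $m-1$ nonnegative eigenvalues.

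Let $\chi$ be a smooth cutoff equal to $1$ on $B_{2R}$ and supported in $B_{3R}$. For small generic $a$, the function $\tilde f=f_\sigma+\chi\langle a,\cdot\rangle$ is a positive Morse function. Its Hessian has at most $m-1$ positive eigenvalues at each critical point. It suffices to prove the lemma for $\tilde f$.

A cycle in $\{\tilde f>t\}$ lies in $X_s=\{\tilde f\ge s\}$ for some regular value $s>\max(t,0)$. For small $s_0>0$, the compact set $X_{s_0}$ contains $B_{3R}$. It is star-shaped, because $\tilde f$ decreases along rays outside $B_{3R}$. By Morse theory [Mi], $X_{s_0}$ is obtained from $X_s$, up to homotopy, by attaching cells of dimension at most $m-1$. Hence
$$\tilde H_{m-1}(X_s)\cong H_m(X_{s_0},X_s)=0.\qquad∎$$

**Lemma 5.** *Let $2\le m\le D$. Let $F:\mathbb R^D\to\mathbb R$ be continuous, $m$-filled over $W$ and real-analytic on $W$. Suppose that its critical set $Z$ in $W$ is compact, and that $\lambda_m(\nabla^2F)<0$ at all but at most one point of $Z$. Then $\dim Z\le m-2$.*

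*Proof.* Local reduction gives $\dim Z\le m-1$. Suppose that equality holds. Choose $a\in Z$, other than the exceptional point, at which the local dimension is $m-1$. The reduced function at $a$ is analytic and has a critical set of full dimension, so it is constant. Thus $Z$ coincides near $a$ with the graph over $E$, and $F=F(a)$ on this graph.

Let $\gamma$ be the cycle given by Proposition 2 for the compact analytic set $Z\cap\{F=F(a)\}$. A small disc $\mathcal D\subset a+E'$ centred at $a$ meets $\gamma$ only at $a$, and does so transversally. So $\gamma$ has linking number $1$ with $\partial\mathcal D$, and does not bound in $\mathbb R^D\setminus\partial\mathcal D$.

Since the Hessian is negative definite on $E'$, there is $t<F(a)$ with $F<t$ on $\partial\mathcal D$. Then $\gamma$ lies in $W\cap\{F>t\}$ and does not bound in $\{F>t\}$, a contradiction. ∎

### 6.3. Reduction to boundedly many variables

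Rotate the data so that $\Sigma=\int yy^Td\nu$ is diagonal with nonincreasing entries. For $d>D$, write $x=(\xi,\eta)\in\mathbb R^D\times\mathbb R^{d-D}$ and put
$$F(\xi)=\max_\eta f(\xi,\eta).$$
Appending zero coordinates does not change the stationary points, so the assumption $d>D$ costs nothing.

**Lemma 6.** *Assume (K1). There are $D>m$, $r>0$ and $C$, depending only on $k,R,m$, with the following property. Let $\Omega=\{\xi\in\mathbb C^D:\operatorname{dist}(\xi,B_R)<r\}$ and $W=\Omega\cap\mathbb R^D$. For each $\nu$ there is a holomorphic map $\eta:\Omega\to\mathbb C^{d-D}$, real on $W$, such that:*

1. *on $\Omega$ we have $|\eta|\le C\lambda_{D+1}(\Sigma)^{1/2}$, $\|\eta'\|\le1$ and $|f(\xi,\eta(\xi))|\le C$;*
2. *for $\xi\in W$, $\eta(\xi)$ is the only real solution of $\nabla_\eta f(\xi,\eta)=0$.*

*Proof.* Consider $z\in\mathbb C^d$ within distance $3r$ of $B_{3R}$, and $y\in B_R$. The number $\sum_i(z_i-y_i)^2$ lies within $24Rr+9r^2$ of $[0,16R^2]$. Fix $r\le R$ so small that, near this compact set of values, $k$ is holomorphic and $\operatorname{Re}g>0$. For such $z$, the functions $f$ and $M$ are holomorphic, $f$ is bounded and $\operatorname{Re}G\ge c>0$. The constants do not depend on $d$ or $\nu$.

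Let $M^\perp$ be the $\eta$-component of $M$. For a unit vector $v\in\{0\}\times\mathbb C^{d-D}$ we have
$$\int|\langle y,v\rangle|^2d\nu\le\lambda_{D+1}(\Sigma)\le R^2/D.$$
By Cauchy–Schwarz, $|M^\perp(z)|\le C\lambda_{D+1}(\Sigma)^{1/2}\le CR/\sqrt D$. Choose $D>m$ so that the last quantity is at most $r/2$.

For $\xi\in\Omega$ and $|\eta|\le r$, Cauchy's estimate bounds the derivative of $M^\perp$ at $(\xi,\eta)$ by $1/2$. So $\eta\mapsto M^\perp(\xi,\eta)$ is a contraction of the ball $|\eta|\le r$. Its fixed point $\eta(\xi)$ is holomorphic in $\xi$, is real on $W$, and satisfies part 1.

Now let $\xi\in W$, and let $\eta$ be a real solution of $\nabla_\eta f=0$. Then $\eta=M^\perp(\xi,\eta)$, so $|\eta|\le R$ and $(\xi,\eta)\in B_{3R}$. The bound on $M^\perp$ gives $|\eta|\le r/2$, and hence $\eta=\eta(\xi)$. ∎

By part 2, $F(\xi)=f(\xi,\eta(\xi))$ on $W$. We record three consequences.

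**(a)** Every stationary point of $f$ lies on the graph of $\eta$. So an $\varepsilon$-separated set of stationary points projects bijectively to an $\varepsilon/2$-separated set of critical points of $F$ in $B_R$.

**(b)** Under the hypotheses of Lemma 4, $F$ is $m$-filled over $W$. To see this, lift a cycle to the graph, fill it in $\{f>t\}$, and project.

**(c)** Let $x=(\xi,\eta(\xi))$ and $Lv=(v,\eta'(\xi)v)$. Then $\nabla f(x)=(\nabla F(\xi),0)$ and $\nabla^2F(\xi)=L^T\nabla^2f(x)L$. Since $|Lv|\ge|v|$, the min–max principle gives $\lambda_m(\nabla^2F(\xi))\le\lambda_m(\nabla^2f(x))$ whenever the right side is negative.

### 6.4. Proof of Lemma 1: the limit function

Suppose that the lemma fails. Then there are measures $\nu_j$ on $B_R\subset\mathbb R^{d_j}$ and numbers $\varepsilon_j\in(0,1]$ such that $f_j$ has an $\varepsilon_j$-separated set of more than $j\varepsilon_j^{2-m}$ stationary points.

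Apply Lemma 6 to each $\nu_j$. The functions $F_j$ are equicontinuous on $\mathbb R^D$, tend to zero at infinity uniformly in $j$, and have uniformly bounded holomorphic extensions to $\Omega$. Along a subsequence, they converge to a function $F$, uniformly on $\mathbb R^D$ and locally uniformly on $\Omega$. By (b), $F$ is $m$-filled over $W$.

Call $a\in B_R$ *tame* if, in some neighbourhood of $a$, every $\varepsilon$-separated set of real critical points of $F_j$ has $O(\varepsilon^{2-m})$ elements, uniformly in large $j$ and in $\varepsilon\le1$. We show that, along a further subsequence, every point is tame. A finite cover of $B_R$, together with (a), then gives a contradiction.

Points where $\nabla F\ne0$ are tame. Let $Z$ be the critical set of $F$ in $W$, let $a\in Z$, and put $x_j=(a,\eta_j(a))$. By (c) and (1), $|M_j(x_j)-x_j|\to0$. Hence $|a|\le R$, so $Z$ is compact. Moreover, (2) gives
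$$\limsup_j\operatorname{tr}J_j(x_j)\le\psi(R^2-|a|^2).$$
By (c), $\lambda_m(\nabla^2F(a))<0$, except possibly when $a=0$ and $\psi(R^2)=m$. Lemma 5 now yields
$$\dim Z\le m-2.\tag{3}$$

Suppose that $\lambda_m(\nabla^2F(a))<0$. The reduced function at $a$ has $m-1$ variables, and it is not constant by (3). Its complex critical set therefore has dimension at most $m-2$, and so does that of $F$ at $a$. By Lemma 3, $a$ is tame.

### 6.5. Proof of Lemma 1: the exceptional point

It remains to show that $0$ is tame when
$$0\in Z,\qquad\psi(R^2)=m,\qquad\lambda_m(\nabla^2F(0))\ge0.$$

**The measures concentrate on a sphere.** Let $x_j=(0,\eta_j(0))$. By (c), $\liminf\lambda_m(J_j(x_j))\ge1$, while $\limsup\operatorname{tr}J_j(x_j)\le m$. So the $m$ largest eigenvalues of $J_j(x_j)$ tend to $1$, and the sum of the others tends to $0$.

Since $\psi$ is strictly increasing, (2) forces $|M_j(x_j)|\to0$ and $E_{x_j}|y|^2\to R^2$. Hence $|x_j|\to0$. As the weights are bounded below, we also get $\int(R^2-|y|^2)\,d\nu_j\to0$. So $g(|y-x_j|^2)$ and $k''(|y-x_j|^2)$ approach $g(R^2)$ and $k''(R^2)$ in $L^1(\nu_j)$. It follows that
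$$\Big|\int y\,d\nu_j\Big|\to0,\qquad J_j(x_j)-\frac m{R^2}\Sigma_j\to0\ \text{ in trace norm}.$$

Recall that $\Sigma_j$ is diagonal with nonincreasing entries. Thus $\int\sum_{i>m}y_i^2\,d\nu_j\to0$. Along a subsequence, the law of the first $m$ coordinates converges to a measure $\nu$ on the sphere of radius $R$ in $\mathbb R^m$, with
$$\int y\,d\nu=0,\qquad\int yy^Td\nu=\frac{R^2}mI_m.\tag{4}$$
By Lemma 6(1), $\eta_j\to0$ uniformly on $\Omega$. So $F$ equals the KDE of $\nu$ on $W$.

**Reduction to $m$ variables.** Apply local reduction at $0$ with $E=\mathbb R^m$. Here $w=0$, and the reduced functions $\phi_j$ converge to
$$\phi(s)=\int k(|s-y|^2)\,d\nu(y),\qquad s\in\mathbb R^m.$$
The graphs of the $w_j$ are uniformly Lipschitz, so it suffices to count critical points of $\phi_j$ near $0$.

We have $\phi_j=f_j\circ\iota_j$, where $\iota_j(s)=(s,w_j(s),\eta_j(s,w_j(s)))$, and $\nabla f_j\circ\iota_j=(\nabla\phi_j,0,0)$. Put $A_j=((\iota_j')^T\iota_j')^{-1}$, which tends to $I$ uniformly near $0$. Then $\operatorname{tr}(A_j\nabla^2\phi_j)$ is the trace of $\nabla^2f_j$ on an $m$-dimensional tangent space. By (1), (2) and concavity,
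$$\operatorname{tr}(A_j\nabla^2\phi_j)\le2G_j(\operatorname{tr}J_j-m)\le2G_j\,\psi'(R^2)\,|M_j-\iota_j|^2\le C|\nabla\phi_j|^2.\tag{5}$$

By (1) and (4), the gradient and Hessian of $\phi$ vanish at $0$. Also $\Delta\phi(s)=\int\theta(|s-y|^2)\,d\nu$, where $\theta=2g(\psi-m)$. At $q=R^2$ we have $\theta=0$ and $2R^2g'=-mg$. Taylor's formula and (4) therefore give
$$\Delta\phi(s)=-\kappa|s|^2+O(|s|^3),\qquad\kappa=-\theta'-\frac{2R^2}m\theta''=2g\psi'-\frac{4R^2}mg\psi''>0,\tag{6}$$
with all functions evaluated at $R^2$. In particular, $\phi-\phi(0)$ vanishes to order $3$ or $4$.

If the complex critical set of $\phi$ has dimension at most $m-2$ at $0$, Lemma 3 shows that $0$ is tame. We claim that otherwise
$$\phi(s)=\phi(0)-b|s|^4+O(|s|^5)\quad\text{for some }b>0.\tag{7}$$

**Proof of (7).** The complex critical set contains a hypersurface $\{P=0\}$, where $P$ is an irreducible germ at $0$. Both $\phi-\phi(0)$ and its gradient vanish on it, so $P^2$ divides $\phi-\phi(0)$. So does $\bar P^2$, where the bar conjugates Taylor coefficients.

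Suppose that $P$ has order $1$ and $\bar P$ is a unit multiple of $P$. Then the real points of $\{P=0\}$ form a hypersurface, contrary to (3).

So either $P$ has order $2$, or $P$ has order $1$ and $(P\bar P)^2$ divides $\phi-\phi(0)$. In both cases the remaining factor is a unit, and $\phi-\phi(0)$ is the square of a germ of order $2$. Since $\phi$ is real, we can write
$$\phi-\phi(0)=\pm S^2,\qquad S(s)=s^TAs+O(|s|^3),$$
with $S$ real and $A$ symmetric.

By (6), $\pm(8A^2+4(\operatorname{tr}A)A)=-\kappa I$. Taking traces shows that the sign is minus. Every eigenvalue of $A$ is then a root of $8t^2+4(\operatorname{tr}A)t-\kappa$, whose two roots have opposite signs. If both roots occurred, $A$ would be nondegenerate and indefinite. By the Morse lemma, $\{S=0\}$ would be a real critical set of dimension $m-1$, contrary to (3). So $A$ is a nonzero multiple of $I$, which proves (7).

**Rescaling.** Assume (7). The function $\Delta\phi$ has a nondegenerate critical point at $0$, so $\Delta\phi_j$ has real critical points $s_j\to0$. Let $T_{j,i}$ be the homogeneous Taylor term of degree $i$ of $\phi_j$ at $s_j$. Then $\Delta T_{j,3}=0$, and
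$$\delta_j:=\max_{1\le i\le3}\|T_{j,i}\|^{1/(4-i)}\to0.$$
For real $s$ in a fixed small ball and large $j$,
$$|\nabla\phi_j(s_j+s)|\ge2b|s|^3-C\big(\delta_j^3+\delta_j^2|s|+\delta_j|s|^2\big).$$
So all real critical points of $\phi_j$ in a fixed neighbourhood of $0$ lie within $C'\delta_j$ of $s_j$. If $\delta_j=0$ along a subsequence, we are done. Otherwise, along a subsequence,
$$Q_j(s):=\delta_j^{-4}\big(\phi_j(s_j+\delta_js)-\phi_j(s_j)\big)\longrightarrow Q(s)=-b|s|^4+T_3(s)+T_2(s)+T_1(s)$$
locally uniformly on $\mathbb C^m$, where $|s|^2$ now stands for $\sum s_i^2$. The real forms $T_1,T_2,T_3$ are not all zero, and $\Delta T_3=0$. Inequality (5) becomes $\operatorname{tr}(A_j\nabla^2Q_j)\le C\delta_j^4|\nabla Q_j|^2$, so $\Delta Q\le0$ on $\mathbb R^m$.

Suppose that the complex critical set of $Q$ contains a hypersurface through a real point $s^*$. As before, $P^2$ divides $Q-Q(s^*)$ for an irreducible polynomial $P$. If $P$ has degree $1$, it is not proportional to $\bar P$, since no real linear form divides $|s|^4$. Whether $P$ has degree $1$ or $2$, it follows that $Q-Q(s^*)$ is a constant times the square of a quadratic polynomial. Comparing leading terms and using that $Q$ is real, we get
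$$Q-Q(s^*)=-b\big(|s-p|^2-\sigma\big)^2,\qquad p\in\mathbb R^m,\quad\sigma=|s^*-p|^2\ge0.$$
Hence
$$\Delta Q=-4b(m+2)|s-p|^2+4bm\sigma.$$
The condition $\Delta T_3=0$ forces $p=0$, and $\Delta Q\le0$ forces $\sigma=0$. But then $T_1=T_2=T_3=0$, a contradiction.

So Lemma 3 applies to $Q_j\to Q$, with $l=m-2$, at every point of the compact ball $B_{C'}$. Dilation by $1/\delta_j\geq1$ keeps a set $\varepsilon$-separated. Therefore $0$ is tame, and Lemma 1 is proved. ∎

### 6.6. Proof of Lemma 2

Let $\nu_0$ be the uniform measure on the sphere $|y|=R$ in $\mathbb R^l$, and let $f_0$ be its KDE. This function is radial, and by (1),
$$\nabla^2f_0(0)=2g(R^2)\Big(\frac{\psi(R^2)}l-1\Big)I\succ0.$$
So $f_0$ attains its maximum on a sphere $\mathcal S=\{|x|=\rho\}$ with $0<\rho\le R$. By analyticity, for small $\varepsilon$ there is no other maximizing radius in $[\rho-\varepsilon,\rho+\varepsilon]$.

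Choose a $3\varepsilon$-separated set $z_1,\dots,z_N\in\mathcal S$ with $N\ge c\varepsilon^{1-l}$. Let $U_i$ be the closed ball of radius $\varepsilon$ about $z_i$. By the Stone–Weierstrass theorem, there is a polynomial $p$ with $p(z_i)>0$ and $p<0$ on $\mathcal S\cap\partial U_i$, for all $i$.

All derivatives of $t\mapsto k(\rho^2+R^2-2\rho Rt)$ are positive on $[-1,1]$. By the Funk–Hecke and Rodrigues formulas [Mü], this zonal kernel acts on spherical harmonics of each degree by a positive multiplier. So there is a polynomial $\chi$ such that
$$f_1(x):=\int k(|x-y|^2)\chi(y)\,d\nu_0(y)$$
equals $p$ on $\mathcal S$.

For small $\delta>0$, the measure $(1+\delta\chi)\nu_0$ is positive, and $f=f_0+\delta f_1$ satisfies
$$f(z_i)>\max_{\partial U_i}f\qquad(1\le i\le N).\tag{8}$$
Indeed, near $\mathcal S\cap\partial U_i$ we have $f_1<0$ and $f_0\le f_0(z_i)$. On the rest of $\partial U_i$, $f_0$ stays a fixed amount below its maximum.

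The inequalities (8) survive normalization of the measure. They also survive its replacement by an empirical measure that is close enough in the weak topology, and we may include $z_1,\dots,z_N$ among the data. Each $U_i$ then contains a mode.

Convexity of $k$ gives the usual ascent inequality (cf. [CM]):
$$f(x')\ge f(x)+G(x)\big(|x-M(x)|^2-|x'-M(x)|^2\big).$$
So $f\ge f(x)$ on the whole segment from $x$ to $M(x)$. By (8), the MS sequence started at $z_i$ never leaves $U_i$. Thus each $U_i$ also contains a cluster centre. The balls $U_i$ have mutual distances at least $\varepsilon$. ∎

### 6.7. End of the proofs of Theorem 1 and Corollary 1

For part 1 of Theorem 1, let $\psi(R^2)\le1$. By Lemma 4, every nonempty set $\{f>t\}$ is connected, so $f$ has at most one strict local maximum. By (2), every stationary point other than $0$ is a nondegenerate maximum.

This proves uniqueness unless $0$ is stationary and $\lambda_1(J(0))\ge1$. In that case (2) forces $|y|=R$ almost surely and $J(0)$ to have rank one. Since $M(0)=0$, the measure $\nu$ is uniform on an antipodal pair. Then $f$ is even, so nonzero stationary points would come in pairs, and there are none. This completes the proof of Theorem 1.

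Part 1 of Corollary 1 follows. The upper bound in part 2 is Lemma 1 with $m=2$, applied at the radius where $\psi(R^2)=2$, since that ball contains all smaller ones.

For the remaining claims, let $x_1,\dots,x_n$ be equally spaced on the circle of radius $R$, with $n\ge2$. By symmetry, $M(tx_i)=T(t)x_i$ for a function $T$ that does not depend on $i$. For $t>0$, the weight of $x_j$ increases strictly with $\langle x_i,x_j\rangle$, and these inner products sum to zero. So $T(t)>0$.

Also $T(0)=0$, and by (1) the derivative of $M$ at $0$ is $J(0)$. This gives $T'(0)=\psi(R^2)$ for $n=2$, and $T'(0)=\psi(R^2)/2$ for $n\ge3$. When $T'(0)>1$, the positive iterates of $t=1$ cannot tend to $0$. Their limit $t^*$ is positive, and the $n$ cluster centres $t^*x_i$ are distinct. ∎

## 7. Examples

### 7.1. Solving for the thresholds

Write $h_m$ for the solution of $\psi(R^2/h_m^2)=m$, when it exists.

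**Gaussian kernel.** For $k(q)=e^{-q/2}$ we have $\psi(q)=q$ and $h_m=R/\sqrt m$. So the number of critical points of a unit-covariance Gaussian mixture with means in a ball of radius $\sqrt2$ is bounded by an absolute constant, whatever the weights, the dimension and the number of components. No larger radius has this property. Four modes do occur in this range, for the equilateral triangle with $R^2=\frac83\log2$ [OK].

**Cauchy and Student kernels.** For $k(q)=(1+q)^{-\gamma}$ with $\gamma>0$,
$$\psi(q)=\frac{2(\gamma+1)q}{1+q},\qquad h_m=R\sqrt{\frac{2\gamma+2-m}m}\quad(m<2\gamma+2).$$
There are only finitely many thresholds. For the Cauchy profile $\gamma=1$, the exponent $m-2$ is at most $2$ at every bandwidth.

### 7.2. Failure without the hypotheses

**Without (K1).** The Matérn profile $k(q)=(1+\sqrt q)e^{-\sqrt q}$ is completely monotone, and $\psi(q)=\sqrt q$ is concave. Take $d=h=1$ and $R=1+a$ with $a>0$. Put $K(x)=k(x^2)$. For $|x|\le a$,
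$$\int_a^\infty K(y-x)\,dy=e\,K(R-x).$$
So the measure $\mathbf 1_{[-a,a]}\,dy+e(\delta_R+\delta_{-R})$ has KDE equal to $\int K=4$ on $[-a,a]$.

Also $(1-\partial^2)^2K=4\delta_0$. Adding a small multiple of $(1-\partial^2)^2\chi$ to the density, with $\chi\in C_c^\infty(-a,a)$, therefore adds a multiple of $\chi$ to the KDE. Taking $\chi$ with many bumps and passing to empirical measures gives arbitrarily many modes as soon as $\psi(R^2)>1$.

**Without (K2).** For $k(q)=e^{-q}+e^{-\lambda q}$ and $\lambda\to\infty$, we have $\psi(2/\lambda)\to4$ and $\psi(1/4)\to1/2$. Take $h=1$ and $\lambda$ large. By Lemma 2, applied at radius $\sqrt{2/\lambda}$, data in $B_{1/2}$ can give arbitrarily many clusters, although $\psi(1/4)<1$.

### 7.3. Cauchy-type and stretched exponential kernels

For the profiles $1/(1+q^\alpha)$ and $e^{-q^\alpha}$ of [P], with $0<\alpha<1$, differentiation gives respectively
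$$\psi(q)=2(1-\alpha)+\frac{4\alpha q^\alpha}{1+q^\alpha},\qquad\psi(q)=2(1-\alpha)+2\alpha q^\alpha.$$
(The first formula corrects the one printed in [P, §7.1.3].) Both functions are concave, and both satisfy $\psi(1)=2$ for every $\alpha$. Condition (K1) fails, but Section 6.2 does not use it.

**Proposition 4.** *For either profile with $\alpha\ne1/2$, and for $h>R$, the KDE of any finite data set in $B_R$ has finitely many stationary points.*

*Proof.* Rescale so that $h=1$, assume $d\ge2$, and let $W$ be the complement of the data. We have $g(q)\sim\alpha q^{\alpha-1}$ as $q\downarrow0$.

If $\alpha<1/2$, then $|\nabla f|\to\infty$ at each data point. If $\alpha>1/2$, then $\psi(0+)<1$ and $g(0+)=\infty$, so $\nabla^2f$ is negative definite in a punctured ball about each data point. The segment joining two stationary points of that punctured ball must pass through its centre, so there are at most two of them.

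In both cases the stationary set in $W$ is compact. On it, $\lambda_2(\nabla^2f)<0$ by (2), because $\psi(R^2)<\psi(1)=2$. By Lemmas 4 and 5 with $m=2$, it is a compact analytic set of dimension at most zero, and hence finite. ∎

For $\alpha<1/2$ no bound independent of $n$ is possible, because every data point is a mode.
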